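# An optimal no-go theorem for learning scramblers with local cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product state trained on the one-qubit output distribution of a Haar random unitary has a barren plateau. This leaves open whether another architecture, optimizer or normalization of the cost could succeed. We determine, up to absolute constants, the best linear cross-entropy score that any quantum algorithm can reach on $k$ of the $n$ output qubits with $T$ uses of the unitary and its inverse, for all $n$, $k$ and $T$. For fixed $k$, the attainable fraction of the optimal score is $\Theta(\min\{1,T2^{-n/2}\})$. For growing $k$, the best score starts as a staircase, whose heights and threshold exponents we find exactly.

## 1 Introduction

Variational models in quantum machine learning often have barren plateaus, on which gradients are exponentially small in the number of qubits [1]. Local cost functions can remove plateaus caused by the model [2]. The target can also be the cause: Holmes et al. [3] showed that learning a scrambler with a global cost gives a flat landscape.

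Garcia, Zhao, Bu and Jaffe [4] extended this obstruction to local costs. Their main result, Theorem 2 of [4], concerns the one-qubit output distribution of a Haar random unitary $V$, learned with the linear cross-entropy benchmark (XEB). For a matrix product state (MPS) initialized with local 2-designs, they prove that the gradient variance is $\mathcal O(2^{-n})$. They observe the same decay numerically for the cross-entropy, and conjecture it for circuit architectures.

A small gradient does not by itself prevent learning. The plateau of [4] disappears if the cost is multiplied by $2^{n/2}$, and a learner given the exact target probabilities can simply read off the optimum. A no-go theorem for all learners must therefore count the uses of $V$ spent on data and training. Hardness results for gradient-free optimizers [5] and statistical queries [6] restrict the learner to estimates of expectation values, and so do not cover coherent use of $V$ and $V^\dagger$.

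Coherent access has been studied for the global XEB, where all $n$ qubits are scored. Kretschmer [7] proved that beating the ideal sampler by a constant takes between $2^{n/4}/\mathrm{poly}(n)$ and $\mathcal O(2^{n/3})$ queries. Bhateja, Esmaili and Mantri [8] recently proved the tight lower bound $\Omega(2^{n/3})$. These results locate one threshold for one subsystem size. We ask for the best score at every subsystem size and every query budget.

Our main result, Theorem 2, answers this question with matching upper and lower bounds. It extends the no-go theorem of [4] from gradient training of one model on one qubit to all quantum algorithms on any subsystem. Theorem 1 shows that the threshold of [7, 8] is the first of an infinite sequence, present on every growing subsystem, and gives the exact leading score between thresholds. Proposition 1 extends the gradient bound of [4] itself to all circuit architectures.

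## 2 Main results

### 2.1 Learning model

Let $1\le k\le n$, and put
$$N=2^n,\qquad K=2^k,\qquad M=N/K .$$
For a label $x\in\{0,\dots,K-1\}$, let $P_x=|x\rangle\langle x|\otimes I^{\otimes n-k}$. The target distribution is $p_x=\|P_xV|0^n\rangle\|^2$, with $V$ Haar random. The linear XEB and the cross-entropy of a distribution $q$ are
$$\chi=\sum_x(Kp_x-1)q_x,\qquad E=-\sum_xq_x\ln p_x .$$
For $k=1$ these are the cost functions of [4].

A *$T$-query learner* is a quantum algorithm that makes at most $T\ge1$ calls to $V$, $V^\dagger$ or their controlled versions, and outputs a label. Memory, running time and all other operations are unrestricted. We write $q$ for its output distribution given $V$.

Any procedure that collects data by running $V$, trains a model and then samples the model is such a learner. By linearity, its score is the expected score of the trained model. Define
$$\chi^*(T)=\sup_{T\text{-query learners}}\mathbb E_V\,\chi,\qquad \chi_{\max}=\mathbb E_V\max_x(Kp_x-1).$$
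Thus $\chi_{\max}$ is the best score when $V$ is known. A uniform guess scores zero for every $V$.

Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.2 Optimal learning of random unitaries

Define the thresholds
$$T_\ell=K^{\tau_\ell},\qquad \tau_\ell=\frac{2^\ell-1}{2^{\ell+1}-1},\qquad (\tau_0,\tau_1,\tau_2,\tau_3,\dots)=\left(0,\tfrac13,\tfrac37,\tfrac7{15},\dots\right).$$
These are the exponents of quantum multi-collision finding [9].

**Theorem 1.** *For all $1\le k\le n$ and every integer $\ell\ge1$:*

*(a) if $T\le T_\ell$, then $\displaystyle\chi^*(T)\le\frac{\ell}{M}\Big(1+C\frac{T}{T_\ell}\Big)$;*

*(b) if $T\ge C\ell\,T_{\ell-1}$, then $\displaystyle\chi^*(T)\ge\frac{\ell}{M}\Big(1-CK^{-2^{-\ell-1}}\Big)$.*

In particular, if $T=\lfloor K^\tau\rfloor$ for a fixed $\tau\in(\tau_{\ell-1},\tau_\ell)$, then $M\chi^*(T)\to\ell$ as $k\to\infty$, uniformly in $n$. Between two thresholds, an exponential increase in the budget does not change the leading score. For $k=n$ and $\ell=1$, part (a) recovers the Haar lower bound of [8].

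To describe all budgets, set
$$\Lambda=\min\{\ell\ge1:\ T\le T_\ell\ \text{ or }\ 2^\ell\ge2k\},\qquad L=\min\{k,\ \ln(1+T^2/N)\}.$$
Note that $1\le\Lambda\le\log_2(4k)$.

**Theorem 2.** *For all $1\le k\le n$ and $T\ge1$,*
$$\chi^*(T)\asymp\sqrt{\frac LM}+\frac{L+\Lambda}{M},\qquad\qquad \chi_{\max}\asymp\sqrt{\frac kM}+\frac kM .$$

For $T\le\sqrt N$ this reads $M\chi^*(T)\asymp\Lambda+T/\sqrt K$. The staircase thus gives way to linear growth, and beyond $T=\sqrt N$ the growth is at most logarithmic. For the global XEB, $2^{n/2}$ queries yield a score of only $\Theta(\log n)$, out of a possible $\Theta(n)$.

Dividing the two estimates gives a no-go statement that is unaffected by rescaling the cost.

**Corollary 1.** *For all $n$, $k$ and $T$,*
$$\chi^*(T)/\chi_{\max}\le C\big(T2^{-n/2}+2^{-(n-k)/2}\big).$$
*For fixed $k$, the ratio is $\Theta(\min\{1,T2^{-n/2}\})$.*

Hence, even if $99\%$ of the qubits are scored, a learner with polynomially many queries reaches only an exponentially small fraction of the optimum.

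**Corollary 2.** *No $T$-query learner improves on the mean cross-entropy of the uniform guess by more than $C\chi^*(T)$.*

Indeed, $\ln y\le y-1$ gives $E\ge\ln K-\chi$. The uniform guess has $\mathbb E_VE=\sum_{j=M}^{N-1}1/j\le\ln K+1/M$, and $1/M\le C\chi^*(T)$ by Theorem 2.

### 2.3 Bounds from random phases

The upper bounds rest on two lemmas. Random phases and a reduction to reflection oracles appear in [7]. Recording queries in a Fourier basis is due to Zhandry [10]; see [11] for a version with random phases.

Fix a learner, and rename the labels so that $x=0$ minimizes $\mathbb E[(Kp_x-1)q_x]$. A Haar random state can be written as
$$\psi=\sqrt{p_0}\,v_0+\sum_{x\ne0}\sqrt{p_x}\,e^{i\varphi_x}v_x .$$
Here $p$ is Dirichlet$(M,\dots,M)$, each $v_x$ is a uniform unit vector in the range of $P_x$, the phases are uniform, and all of these are independent. Put
$$z=\frac{v_0+\psi}{\sqrt{2+2\sqrt{p_0}}},\qquad\text{so that}\qquad (2zz^\dagger-I)v_0=\psi .$$
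Let $W$ be Haar random subject to $W|0^n\rangle=v_0$, and otherwise independent of the above. Then $V=(2zz^\dagger-I)W$ is exactly Haar distributed. Indeed, its first column is uniform, and its law is right invariant under the stabilizer of $|0^n\rangle$.

Condition on $p$ and on $\Omega=((v_x)_x,W)$, and defer all measurements. The learner then alternates unitaries independent of $(p,\varphi)$ with $T$ controlled applications of $I-2zz^\dagger$. Let $\Phi_t$ be its state just before query $t$, and $\Phi_{T+1}$ its final state.

We regard these states as square-integrable functions of $\varphi$, so that squared norms include the average over phases. In the Fourier basis $e^{i\sum_xc_x\varphi_x}$, we call the integer $c_x$ the *charge* of label $x$. All charges start at zero, and only queries change them. Define
$$\omega_x=\frac1{1+Kp_x},\qquad A_j=\sup_{p,\Omega,t}\ \sum_{x\ne0}\omega_x\,\big\|\mathbf 1[c_x\ge j]\,\Phi_t\big\|^2,\qquad \kappa=\frac{8T^2}{K}.$$

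**Lemma 1.** *For every $j\ge1$,*
$$A_j\le\kappa^{1-2^{-j}}K^{2^{-j}}\le8\,(T/T_{j-1})^{2-2^{1-j}}.$$
*If $2^j\ge2k$, then also $A_{j+i}\le9\kappa/i^2$ for every $i\ge1$.*

The recursion behind Lemma 1 is modeled on that of Liu and Zhandry [9]. The weights $\omega_x$ prevent logarithmic losses from unusually likely labels. The next lemma converts charge counts into scores.

**Lemma 2.** *For an integer $\ell\ge1$, put $B=(1+A_\ell)T^2/N$ and $b=1+\ln(1+B)$. Then*
$$M\,\mathbb E\chi\le C\big(\ell+b+\sqrt{Mb}\big).\tag{1}$$
*If $B\le100$, then also*
$$(1-1/K)\,M\,\mathbb E\chi\le\ell+C(1+\ell/M)\sqrt{MB}.\tag{2}$$

The proof modifies the hybrid argument of [12]. When the amplitude of one label is multiplied by $\lambda$, we compare the new state with the old state multiplied by $\lambda^{\min(c_x,\ell)}$. Up to normalization errors, the two differ only when that label is queried or has charge at least $\ell$.

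### 2.4 Circuit architectures

The gradient bound itself needs only an elementary calculation. Let $\partial$ denote the derivative with respect to one parameter.

**Proposition 1.** *Let $q(\boldsymbol\theta)$ be a differentiable family of distributions independent of $V$. At every $\boldsymbol\theta$, the derivatives $\partial\chi$ and $\partial E$ have mean zero over $V$, and*
$$\mathrm{Var}_V[\partial\chi]=\frac{K}{N+1}\sum_x(\partial q_x)^2,\qquad \mathrm{Var}_V[\partial E]=\Big(\sum_{j\ge M}j^{-2}\Big)\sum_x(\partial q_x)^2 .$$
*If the parameter enters a circuit through one gate $e^{-i\theta G}$, both variances are at most $8\|G\|^2\,2^{k-n}$.*

This proves the conjecture of [4] on circuit architectures, for both costs and every initialization independent of $V$. For unnormalized $q$, such as the MPS of [4], the first formula remains an upper bound. There the sum $\sum_x(\partial q_x)^2$ has bounded mean by Theorem 1 of [4], so Theorem 2 of [4] is recovered at $k=1$.

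## 3 Conclusion

The obstruction to learning a Haar random scrambler with a local cost does not depend on the model or the optimizer. For fixed $k$, a constant fraction of the optimal score requires $\Omega(2^{n/2})$ uses of the scrambler, and Theorem 2 gives the optimal tradeoff for every $k$.

Our theorems concern black-box access to $V$ and $V^\dagger$. We do not know whether they hold when the complex conjugate of $V$ is also available, or which parts survive for random circuits of polynomial depth.

---

Appendices A and B prove the lemmas, appendices C and D the theorems, and appendix E the proposition. Appendix F collects the auxiliary facts (F1)–(F6).

## A Proof of Lemma 1

Fix $p$ and $\Omega$. For $h:\mathbb Z\to[0,\infty)$, put
$$F_h=\sum_{x\neq0}\omega_xh(c_x),\qquad [h]=\max_{t\le T+1}\langle\Phi_t,F_h\Phi_t\rangle .$$
This is finite, since only finitely many charges occur. Suppose that $h(0)=0$, that $g$ is nondecreasing, and that $(h(c+1)-h(c))^2\le g(c)$ for all $c$. We claim that
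$$[h]\le\sqrt{\kappa\,[g]}.\tag{3}$$

Let $S_x$ be multiplication by $e^{i\varphi_x}$, which raises $c_x$ by one. A query is $R=I-2ZZ^\dagger$, where $Z$ is the isometry that adjoins $z$ in the query register and $|1\rangle$ in the control. Suppressing the control,
$$Z=a_0v_0+\sum_{x\ne0}a_xv_xS_x,\qquad a_x^2\le p_x/2\quad(x\neq0).$$
Write $\Phi_t=Z\xi+\Phi^\perp$, with $\Phi^\perp$ orthogonal to the range of $Z$. Then $R\Phi_t=-Z\xi+\Phi^\perp$, so the query changes $\langle F_h\rangle$ by
$$-4\,\mathrm{Re}\langle\Phi^\perp,F_hZ\xi\rangle=-4\,\mathrm{Re}\langle\Phi^\perp,(F_hZ-ZF_h)\xi\rangle .$$
The $v_x$ are orthonormal and $p_x\omega_x\le1/K$. Hence
$$\|(F_hZ-ZF_h)\xi\|^2=\sum_{x\ne0}a_x^2\omega_x^2\,\big\|(h(c_x+1)-h(c_x))\xi\big\|^2\le\frac{\langle\xi,F_g\xi\rangle}{2K}.$$

Since $Z$ never lowers a charge, $\langle\xi,F_g\xi\rangle\le\langle Z\xi,F_gZ\xi\rangle$. Moreover $Z\xi=(\Phi_t-R\Phi_t)/2$, and $R\Phi_t$ has the same charge distribution as $\Phi_{t+1}$. By convexity, $\langle Z\xi,F_gZ\xi\rangle\le[g]$. Each query therefore changes $\langle F_h\rangle$ by at most $\sqrt{8[g]/K}$. The initial value is zero, so (3) follows.

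Taking $h=\mathbf 1[c\ge j]$ and $g=\mathbf 1[c\ge j-1]$ gives $A_j\le\sqrt{\kappa A_{j-1}}$. With $A_0\le K$, this proves the first inequality. The second follows from $\tau_{j-1}(2-2^{1-j})=1-2^{1-j}$.

If $2^j\ge2k$, then $A_j\le\kappa(K/\kappa)^{2^{-j}}\le2\kappa$, because $K/\kappa\le2^{2k}$. Apply (3) with $h=(c-j)_+^2$ and $g=8h+\mathbf 1[c\ge j]$. It gives $[h]^2\le\kappa(8[h]+2\kappa)$, so $[h]\le9\kappa$. Finally, $\mathbf 1[c\ge j+i]\le h/i^2$. ∎

## B Proof of Lemma 2

Let $\rho$ be the Beta$(M,N-M)$ law of each $p_x$. By (F1), conditioning on $p_x=s$ means setting $p_y=(1-s)\pi_y$ for $y\ne x$, where the law of $\pi$ does not depend on $s$. Define
$$f(s)=\sum_{x\ne0}\mathbb E[q_x\mid p_x=s].$$
This function is bounded and continuously differentiable on $(0,1)$, and $\int f\,d\rho\le1$. By the choice of label $0$,
$$(1-1/K)\,M\,\mathbb E\chi\le\int(Ns-M)f(s)\,d\rho(s).\tag{4}$$
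With $Q_x=\mathbf 1[c_x\ge\ell]$, also define $y\ge0$ by
$$y(s)^2=\frac1{(1+Ks)T}\sum_{t=1}^T\sum_{x\ne0}\mathbb E\big[\|P_x\Phi_t\|^2+\|Q_x\Phi_t\|^2\ \big|\ p_x=s\big],$$
where $P_x$ acts on the query register. Since $\sum_x\|P_x\Phi_t\|^2=1$,
$$\int y^2\,d\rho\le1+A_\ell.\tag{5}$$

### B.1 Comparison inequality

We show that for $0<r<s<1$,
$$\sqrt{f(s)}\le\Big(\frac sr\Big)^{\ell/2}\left[\sqrt{f(r)}+CT\sqrt K\,\frac{s-r}{\sqrt{1-r}}+CT(\sqrt s-\sqrt r)\sqrt{1+Kr}\;y(r)\right].\tag{6}$$

Fix $x\ne0$, $\pi$ and $\Omega$. Plain symbols refer to $p_x=r$, and symbols with a tilde to $p_x=s$. Put
$$\lambda=\sqrt{s/r},\qquad \delta=\frac{s-r}{\sqrt{1-r}},\qquad \eta=\sqrt s-\sqrt r,\qquad S=S_x .$$
We have $z=\alpha+\beta S$, where
$$\alpha=\frac{v_0+\sqrt{1-r}\,u}{\nu},\qquad \beta=\frac{\sqrt r\,v_x}{\nu},\qquad \nu^2=2+2\sqrt{(1-r)\pi_0}.$$
Here $u$ is a unit vector that depends on neither $r$ nor $\varphi_x$. Since $\sqrt{1-r}-\sqrt{1-s}\le\delta$ and $\nu,\tilde\nu\ge\sqrt2$, we have $|\nu-\tilde\nu|\le\delta$. Consequently, for all phases,
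$$\|\tilde\alpha-\alpha\|\le2\delta,\qquad\|\tilde\beta-\lambda\beta\|\le\delta,\qquad(\lambda-1)\|\beta\|\le\eta.\tag{7}$$

Let $D=\lambda^{\min(c_x,\ell)}$. It fixes the initial state. It commutes with $\alpha$, $\beta$, $P_x$, the unitaries between queries and the output measurement. Checking each value of $c_x$ gives
$$\|D\|\le\lambda^\ell,\qquad DS=\lambda SD-(\lambda-1)SDQ_x,\qquad\|S^\dagger D-DS^\dagger\|\le(\lambda-1)\lambda^\ell .$$
Therefore
$$\begin{aligned}\tilde z\tilde z^\dagger D-Dzz^\dagger={}&(\tilde\alpha\tilde\alpha^\dagger-\alpha\alpha^\dagger)D+(\tilde\beta\tilde\alpha^\dagger-\lambda\beta\alpha^\dagger)SD\\&+(\lambda-1)\beta\alpha^\dagger SDQ_x\\&+(\tilde\beta\tilde\beta^\dagger-\beta\beta^\dagger)D+(\tilde\alpha\tilde\beta^\dagger-\alpha\beta^\dagger)S^\dagger D+\alpha\beta^\dagger(S^\dagger D-DS^\dagger).\end{aligned}$$
By (7), the first line has norm at most $C\lambda^\ell\delta$. The second has norm at most $\lambda^\ell\eta$ and ends in $Q_x$. The third has norm at most $C\lambda^\ell(\eta+\delta)$ and is unchanged by right multiplication with $P_x$. Thus
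$$\|(\tilde RD-DR)\Phi_t\|\le C\lambda^\ell\big(\delta+\eta\|P_x\Phi_t\|+\eta\|Q_x\Phi_t\|\big).$$

By unitarity, $\|\tilde\Phi_t-D\Phi_t\|$ grows by at most this amount at query $t$, and it starts at zero. Projecting the final states onto output $x$ gives, for the phase-averaged probabilities,
$$\sqrt{\tilde q_x}\le\lambda^\ell\Big[\sqrt{q_x}+CT\delta+C\eta\sum_{t=1}^T\big(\|P_x\Phi_t\|+\|Q_x\Phi_t\|\big)\Big].$$
Take the $L^2$ norm over $(x,\pi,\Omega)$, with counting measure on $x$. Minkowski's inequality and Cauchy–Schwarz in $t$ give (6).

### B.2 Tail bound

We prove that
$$\Big(\int(Ns-M)_+^2\,f\,d\rho\Big)^{1/2}\le C\big(\ell+b+\sqrt{Mb}\big).\tag{8}$$
Together with (4), this implies (1). The bound is trivial if $\ell>N/100$, so assume otherwise.

Put $a=M+\ell$, and let $d\rho_\ell=s^\ell d\rho/\int r^\ell d\rho$ be the Beta$(a,N-M)$ law. Its mean $m=a/(N+\ell)$ lies in $[1/K,0.51]$, and its variance is at most $a/N^2$. Hence the interval
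$$J=\{r\in(0,1):|r-m|<2\sqrt a/N\}$$
lies in $(0,3/4)$ and satisfies $\rho_\ell(J)\ge3/4$.

Write $X=N(s-m)$. Suppose that $X\ge2\sqrt a$ and $r\in J$. Then $0<s-r\le2X/N$. Since $s\ge1/K$,
$$(\sqrt s-\sqrt r)^2(1+Kr)\le(s-r)^2\,\frac{1+Ks}{s}\le2K(s-r)^2 .$$
Squaring (6) therefore gives
$$f(s)\,\frac{r^\ell}{s^\ell}\le3f(r)+C\,\frac{T^2X^2}{NM}\big(1+y(r)^2\big).$$
Integrate over $r\in J$ against $\rho$ and use (5). On $\{X\ge2\sqrt a\}$, we obtain
$$f\,d\rho\le C\Big(1+\frac{BX^2}{M}\Big)d\rho_\ell\le CB'\,\frac{X^2}{a}\,d\rho_\ell,\qquad B'=1+\frac{Ba}{M}.$$

By (F3), $\int X_+^8\,d\rho_\ell\le Ca^4$. Also by (F3), $\rho_\ell(X\ge X_0)\le(B')^{-2}$ for
$$X_0=2\sqrt a+C\big(\sqrt{a\ln B'}+\ln B'\big).$$
Cauchy–Schwarz now gives $\int_{X\ge X_0}X^2f\,d\rho\le Ca$.

Since $Ns-M\le X+\ell$, the left side of (8) is at most $\ell+X_0+C\sqrt a$. Finally, $\ln B'\le b+\ell/M$, $\sqrt{a\ell/M}\le2\ell$ and $\sqrt{ab}\le\sqrt{Mb}+\ell+b$. This proves (8).

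### B.3 Sharp leading term

Square (6), subtract $f(r)$, divide by $s-r$, and let $s\downarrow r$. After multiplying by $r(1-r)$ and using $r\le(1+Kr)/K$, we get
$$r(1-r)f'(r)\le\ell f(r)+\frac{CT}{\sqrt K}\,(1+Kr)\sqrt{f(r)}\,\big(1+y(r)\big).$$
By (F2), Cauchy–Schwarz and (5),
$$\int(Ns-M)f\,d\rho\le\ell+C\sqrt{MB}\,\Big(\int(1+Ks)^2f\,d\rho\Big)^{1/2}.$$
We have $1+Ks\le2+(Ns-M)_+/M$. For $B\le100$, inequality (8) therefore bounds the last factor by $C(1+\ell/M)$. With (4), this proves (2). ∎

## C Proof of Theorem 1

### C.1 Upper bound

Let $\epsilon=T/T_\ell\le1$, so that $T^2/K\le\epsilon^2$. Lemma 1 gives
$$\kappa A_\ell\le\big(\kappa^{1-2^{-\ell-1}}K^{2^{-\ell-1}}\big)^2\le64\epsilon^2 .$$
Hence $MB=T^2/K+\kappa A_\ell/8\le9\epsilon^2$. Part (a) follows from (2), using $1+\ell/M\le2\ell$ and $(1-1/K)^{-1}\le1+2\epsilon$.

### C.2 Matching learner

The stages below follow the multi-collision algorithms of [9, 13]. Kretschmer [7] used collision finding for the global XEB. Here the score must be controlled at the scale $1/M$, which can be exponentially small.

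Let $d=\lfloor K^{1/(2^\ell-1)}\rfloor$. We may assume that $d$ exceeds a large constant, since otherwise the claimed bound is negative for large $C$. Put $m_0=K$ and $m_j=d^{\,2^{\ell-j}-1}$ for $1\le j\le\ell$. Then
$$m_\ell=1,\qquad \frac{m_j}{\sqrt{m_{j-1}}}\le\frac1{\sqrt d},\qquad \varepsilon:=\sum_{j=1}^\ell\frac{m_j}{m_{j-1}}\le\frac2d .$$

**Ideal process.** Let $\mathcal S_0$ be the set of all labels. At stage $j$, draw $2m_j$ independent samples from $p(\cdot\mid\mathcal S_{j-1})$. Let $\mathcal S_j$ consist of the first $m_j$ labels that occur exactly once in this stage. Abort if there are too few.

Put $\alpha_j=(M+j)m_j$, and condition on any transcript that has not aborted through stage $j$. Then the ratios $p(\mathcal S_i)/p(\mathcal S_{i-1})$ for $i\le j$ and the vector $p(\cdot\mid\mathcal S_j)$ are independent, with
$$\frac{p(\mathcal S_i)}{p(\mathcal S_{i-1})}\sim\mathrm{Beta}(\alpha_i,\ \alpha_{i-1}+2m_i-\alpha_i),\qquad p(\cdot\mid\mathcal S_j)\sim\mathrm{Dirichlet}(M+j,\dots,M+j).$$
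This follows from (F1) by induction: stage $j$ observes only $p(\cdot\mid\mathcal S_{j-1})$, and each retained label gains exactly one count.

Two given draws at stage $j$ agree with probability $(M+j)/(\alpha_{j-1}+1)\le2/m_{j-1}$. The expected number of draws whose label is repeated is thus at most $8m_j^2/m_{j-1}$. An abort needs more than $m_j$ such draws. By Markov's inequality, the total abort probability is at most $8\varepsilon$.

Given any completed transcript, the mean of $p(\mathcal S_j)$ is the fixed number
$$\mu_j=\frac{\alpha_j}{N}\prod_{i=1}^j\Big(1+\frac{2m_i}{\alpha_{i-1}}\Big)^{-1},\qquad \frac{\alpha_j}N\Big(1-\frac{2\varepsilon}M\Big)\le\mu_j\le\frac{\alpha_j}N.\tag{9}$$
Its conditional relative variance satisfies
$$\mathbb E\Big(\frac{p(\mathcal S_j)}{\mu_j}-1\Big)^2\le\prod_{i=1}^j\Big(1+\frac1{\alpha_i}\Big)-1\le\frac{C}{Mm_j}.\tag{10}$$
Let $\Xi=Kp(\mathcal S_\ell)-1$ be the score of the final label. Equations (9) and (10) give, conditionally,
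$$\mathbb E\,\Xi\ge\frac\ell M(1-4\varepsilon),\qquad\mathbb E\,\Xi^2\le\frac{C\ell^2}{M}.$$

**Implementation.** Obtain each draw of stage $j$ by the procedure (F6), with set $\mathcal S_{j-1}$ and nominal weight $\mu_{j-1}$. Output the element of $\mathcal S_\ell$. If a call fails or the process aborts, output a uniform label instead.

Given $p$, this is the ideal process with a failure coin attached to each draw. Given a completed ideal transcript, (F6) and (10) bound the probability that some coin fails by
$$\sum_j2m_j\,\frac{C}{Mm_{j-1}}\le\frac{C\varepsilon}M .$$
By Cauchy–Schwarz, failures reduce the conditional score by at most $\sqrt{(C\ell^2/M)(C\varepsilon/M)}\le C\ell\sqrt\varepsilon/M$. Aborted transcripts score zero. Hence $\mathbb E\chi\ge(\ell/M)(1-C\sqrt\varepsilon)$, where $\varepsilon\le4K^{-2^{-\ell}}$.

Since $\mu_{j-1}\ge m_{j-1}/(2K)$, the number of queries is at most
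$$C\sum_jm_j\sqrt{K/m_{j-1}}\le C\ell\sqrt{K/d}\le C\ell\,T_{\ell-1}.$$
This proves part (b). ∎

## D Proof of Theorem 2

### D.1 Upper bounds

A union bound in (F3), with $\ell=0$, gives $M\chi_{\max}\le C(\sqrt{Mk}+k)$.

If $T\le T_\Lambda$, take $\ell=\Lambda+1$. Otherwise $2^\Lambda\ge2k$, and we take $\ell=\Lambda+\lceil\min(T,\sqrt N)/\sqrt K\rceil$. In both cases, Lemma 1 gives
$$\ell\le\Lambda+1+\frac{\min(T,\sqrt N)}{\sqrt K},\qquad A_\ell\le72\max(1,T^2/N).$$

For $T\le\sqrt N$, we have $B\le73T^2/N$. Inequality (2) then gives $M\,\mathbb E\chi\le C(\Lambda+T/\sqrt K)$. In this range $L\asymp T^2/N$, so $T/\sqrt K\asymp\sqrt{ML}$, as required.

For $T>\sqrt N$, put $L'=\ln(1+T^2/N)\ge\ln2$. Then $b\le CL'$ and $\ell\le\Lambda+1+\sqrt M$. Inequality (1) gives $M\,\mathbb E\chi\le C(\Lambda+L'+\sqrt{ML'})$. This is the claim if $L'\le k$. Otherwise $L=k$, and we use $\mathbb E\chi\le\chi_{\max}$.

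### D.2 Lower bounds

It suffices to attain each term separately.

**The term $\Lambda$.** One sample from $p$ scores $(K-1)/(N+1)\ge1/(3M)$. This handles bounded $\Lambda$.

For large $\Lambda$, let $\ell=\lfloor\Lambda/2\rfloor$. Minimality of $\Lambda$ gives $T>T_\ell$ and $k>2^{2\ell-2}$. Since $\tau_\ell-\tau_{\ell-1}\ge2^{-\ell-2}$, both $T/T_{\ell-1}$ and $K^{2^{-\ell-1}}$ exceed $2^{2^{\ell-4}}$. Theorem 1(b) therefore applies and gives $M\chi^*(T)\ge\ell/2$.

**The linear regime.** Let $t=\min(T,\sqrt N/16)$. We show that $M\chi^*(T)\ge t/(C\sqrt K)$. By the previous step, we may assume that $t/\sqrt K$ exceeds a large constant, and hence that $M$ does too.

Define angles in $[0,\pi/2]$ by $\sin^2\vartheta=p_0$ and $\sin^2\vartheta_0=1/K$. There is an odd $r\in[t/2,t]$ with $|\sin2r\vartheta_0|\ge1/2$. For $K=2$, every odd $r$ works. For $K\ge4$, the angle $2r\vartheta_0$ advances in steps of $4\vartheta_0\in[4/\sqrt K,2\pi/3]$. It therefore cannot skip the intervals of length $2\pi/3$ on which $|\sin|\ge1/2$, and it reaches one within $\sqrt K$ steps.

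With $r$ queries, Grover iteration produces a bit that equals one with probability $\sin^2r\vartheta$ [14]. Output label $0$ for one value of this bit and a uniform label for the other. For the better of the two assignments, (F2) gives
$$M\,\mathbb E\chi=\big|\mathbb E[(Np_0-M)\sin^2r\vartheta]\big|=\frac r4\,\big|\mathbb E[\sin2\vartheta\,\sin2r\vartheta]\big|.$$
By (F5) and (F1), $\mathbb E|\vartheta-\vartheta_0|\le\pi/(2\sqrt N)$. Since $\sin2\vartheta_0\ge1/\sqrt K$ and $M$ is large,
$$\big|\mathbb E[\sin2\vartheta\,\sin2r\vartheta]\big|\ge\sin2\vartheta_0\Big(\frac12-\frac{\pi r}{\sqrt N}\Big)-\frac\pi{\sqrt N}\ge\frac1{8\sqrt K}.$$
Hence $M\,\mathbb E\chi\ge t/(64\sqrt K)$. As $L\le T^2/N$, the first two steps prove the lower bound whenever $L$ is at most a constant.

**Large $L$.** Let $m=\lfloor e^{L/4}\rfloor\le K$. Amplitude estimation [14, Theorem 12] uses $\mathcal O(\sqrt N)$ queries and, with probability at least $8/\pi^2$, returns $\hat p_x$ satisfying
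$$N|\hat p_x-p_x|\le2\pi\sqrt{Np_x}+\pi^2 .$$
Apply it to each label $x<m$, taking medians of $\mathcal O(\ln m)$ runs. For every $V$, all $m$ estimates are then accurate with probability at least $1-1/m$. The total cost $\mathcal O(m\ln m\,\sqrt N)$ is at most $T$ for large $L$, because $T^2\ge N(e^L-1)$. Output the label with the largest estimate.

Let $p_*=\max_{x<m}p_x$ and $H=\mathbb E[Np_*]-M$. If all estimates are accurate, then $N(p_*-p_{\rm out})\le C(\sqrt{Np_*}+1)$. Otherwise this loss is at most $\sum_{x<m}|Np_x-M|$, whose mean is at most $m\sqrt M$. Consequently,
$$M\,\mathbb E\chi\ge H-C(\sqrt M+\sqrt H).$$
By (F4), $H\ge(\sqrt{ML}+L)/C$. For large $L$, the right side above is therefore at least $H/2$.

Finally, $\chi_{\max}\ge\chi^*(T)$ for every $T$. Choosing $T$ with $L=k$ gives the lower bound on $\chi_{\max}$. ∎

## E Proof of Proposition 1

Since $\mathbb E[Kp_x-1]=0$, the mean of $\partial\chi$ vanishes. The covariance in (F1) gives
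$$\mathrm{Var}_V[\partial\chi]=\frac{K\sum_x(\partial q_x)^2-(\sum_x\partial q_x)^2}{N+1}.$$
For normalized $q$ we have $\sum_x\partial q_x=0$, which proves the first formula.

The same identity shows that $\partial E=-\sum_x\partial q_x\ln w_x$, with the independent Gamma variables $w_x$ of (F1). The variables $\ln w_x$ have a common mean and have variance $\sum_{j\ge M}j^{-2}\le2/M$. This proves the claims for $E$.

For a circuit, let $\sigma$ be the state at the differentiated gate. Channels and measurements contract the trace norm, so $\sum_x|\partial q_x|\le\|[G,\sigma]\|_1\le2\|G\|$. ∎

## F Identities

**(F1) Dirichlet laws.** We use the following standard facts. One can write $p_x=w_x/\sum_yw_y$ with independent $w_x\sim\mathrm{Gamma}(M)$, and the sum is independent of $p$. Moreover,
$$\mathrm{Cov}(p_x,p_y)=\frac{K\delta_{xy}-1}{K^2(N+1)}.$$
For any Dirichlet vector, the total mass of a set is Beta distributed, with parameters equal to the parameter sums inside and outside the set. This mass and the conditional distributions inside and outside the set are independent. Observing samples from the vector adds their counts to its parameters.

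**(F2) Stein's identity.** The Beta$(M,N-M)$ density satisfies $(s(1-s)\rho)'=(M-Ns)\rho$, and $s(1-s)\rho$ vanishes at both endpoints. For bounded $f\in C^1(0,1)$, it follows that
$$\int(Ns-M)f\,d\rho=\lim_{\epsilon\downarrow0}\int_\epsilon^{1-\epsilon}s(1-s)f'\,d\rho .$$

**(F3) Upper tails.** Let $\ell\ge0$, $a=M+\ell$ and $Y\sim\mathrm{Beta}(a,N-M)$. For $u>0$,
$$\Pr[N(Y-\mathbb EY)\ge u]\le\exp\big(-\tfrac14\min(u^2/a,\,u)\big).$$
Indeed, $Y\Gamma\sim\mathrm{Gamma}(a)$ for an independent $\Gamma\sim\mathrm{Gamma}(N+\ell)$. For $0\le h\le1/2$, Jensen's inequality gives
$$\mathbb Ee^{h((N+\ell)Y-a)}\le e^{-ha}(1-h)^{-a}\le e^{ah^2}.$$
Apply Markov's inequality with $h=\min(u/(2a),1/2)$.

**(F4) Maxima.** If $m\le K$ exceeds a large absolute constant, then
$$\mathbb E\big[N\max_{x<m}p_x\big]-M\ge(\sqrt{M\ln m}+\ln m)/C .$$
By (F1), the left side equals $\mathbb E\max_{x<m}w_x-M$. For $u\ge\sqrt M$, the Gamma density at $M+u$ is
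$$\frac{M^Me^{-M}}{M!}\Big(1+\frac uM\Big)^{M-1}e^{-u}\ge\frac{e^{-2\min(u,\,u^2/M)}}{e\sqrt M}.$$
Integrating over $[M+u,M+2u]$ gives $\Pr[w_x\ge M+u]\ge e^{-9\min(u,u^2/M)}$.

For $u=\max(\sqrt{M\ln m}/3,\ (\ln m)/9)$, this probability is at least $1/m$. The maximum then exceeds $M+u$ with probability at least $1/2$. Its mean excess over $M$ is therefore at least $u/2-\mathbb E|w_0-M|\ge u/2-\sqrt M\ge u/4$.

**(F5) Angles.** For $\vartheta\in[0,\pi/2]$ and $\vartheta_0\in(0,\pi/4]$,
$$|\vartheta-\vartheta_0|\le\frac\pi2\,\frac{|\sin^2\vartheta-\sin^2\vartheta_0|}{\sin\vartheta_0}.$$
This follows from $\sin^2\vartheta-\sin^2\vartheta_0=\sin(\vartheta-\vartheta_0)\sin(\vartheta+\vartheta_0)$ and $\sin(\vartheta+\vartheta_0)\ge\sin\vartheta_0$.

**(F6) Conditional sampling.** *Given a set $\mathcal S$ of labels and a number $\mu\in(0,1]$, there is a procedure with at most $C/\sqrt\mu$ queries that reports failure with probability at most $C(p(\mathcal S)/\mu-1)^2$. On success, it returns an exact sample from $p(\cdot\mid\mathcal S)$.*

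This is the exact amplitude amplification of [14], tuned to $\mu$. Let $r\ge3$ be the least odd integer with $\vartheta_0:=\pi/(2r)\le\sqrt\mu$. Prepare $\psi$ together with a flag qubit that is raised with probability $\sin^2\vartheta_0/\mu$. Call an outcome good if the flag is raised and the label lies in $\mathcal S$. The good probability is $\sin^2\vartheta=\sin^2\vartheta_0\cdot p(\mathcal S)/\mu$.

Perform $(r-1)/2$ Grover iterations and measure, for $r$ queries in total. The iterations preserve the direction of the good component, so a good outcome has the required law. The failure probability is $\cos^2r\vartheta$, and (F5) gives
$$|\cos r\vartheta|\le r|\vartheta-\vartheta_0|\le\frac{\pi^2}4\Big|\frac{p(\mathcal S)}\mu-1\Big|.$$
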